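# HARD STOPPING AMPLIFIES ORACLE ERROR: A THREE-FIFTHS LOWER BOUND FOR ONLINE BIDDING WITH ONE BUDGET

Claude

*Autonomous unpublished manuscript*

## Abstract

The L2FOB framework bounds bidding regret by the cumulative errors of its estimation oracles. We show that no algorithm has such a guarantee against the optimal dynamic policy when realized payments are charged to a hard budget. This holds with one budget, a non-binding return-on-investment (ROI) constraint, and exactly known payment distributions.

Let $T$ be the horizon and $\rho\le1/4$ the per-round budget. A reward oracle with cumulative error $\mathcal E\le\sqrt{T/\rho}$ can force regret $\Omega(\mathcal E^{3/5}(T/\rho)^{1/5})-O(1/\rho)$. The standard error schedule $t^{-1/2}$ forces $\Omega(\rho^{-1/8}\sqrt T)-O(1/\rho)$ with only four bids. Both rates are tight, up to logarithms and an additive $\tilde O(1/\rho)$, on context-free instances in which at most one bid has a random payment and every bid meets the ROI target. For general instances with known payment distributions we prove a weaker upper bound, and the exact exponent remains open.

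## 1 Introduction

An autobidder acts on predictions that improve during a campaign, and the campaign halts when its budget runs out. For this setting, Guo et al. (2026) propose L2FOB and state the regret bound $O(\mathcal E_r+(\nu^*/\rho)\mathcal E_c)$. Here $\mathcal E_r$ and $\mathcal E_c$ are the cumulative reward and cost errors, and $\nu^*$ is the offline optimal average reward. This bound has no separate $\sqrt T$ term, and its coefficient on reward error does not depend on the budget.

The benchmark $T\nu^*$ is never stopped, so even a fully informed bidder can fall short of it (Remark 1). To isolate the effect of oracle error, one should compare with the best informed bidder facing the same stopping rule. This is the usual benchmark for bandits with knapsacks (Badanidiyuru et al., 2018), and exact oracles give zero regret against it.

*If payment distributions are known, can regret against the optimal dynamic policy be bounded by the cumulative reward error?*

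It cannot. Our contributions are as follows.

- **Lower bound.** For every non-increasing error schedule and every $\rho\le1/4$, we prove a lower bound that holds up to an additive $O(1/\rho)$. For constant $\rho$, cumulative error $O(1)$ can cause regret $\Omega(T^{1/5})$. The construction makes an early decision both urgent and costly to undo.
- **Matching algorithm.** Consider context-free instances with at most one random payment and with every bid meeting the ROI target. This class contains our hard instances. On it, we match both rates from the abstract up to logarithms and an additive $\tilde O(1/\rho)$.
- **General guarantee.** For arbitrary known context and payment distributions and $\mathcal E\le\sqrt{T/\rho}$, regret and anytime ROI violation $\tilde O((\mathcal ET/\rho)^{1/3}+1/\rho)$ are achievable without Slater's condition.

## 2 Model and preliminaries

**Bidding with hard stopping.** In round $t\le T$, the bidder sees an i.i.d. context $v_t$ and chooses a bid $b_t$. It then observes a freshly drawn reward $r_t\in[0,1]$ and payment $c_t\in[0,1]$, with means $r(v_t,b_t)$ and $c(v_t,b_t)$. A null bid earns and pays nothing.

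The context and payment distributions are known, and $r$ is unknown. Contexts, bids and possible payments form finite sets, whose sizes do not enter our theorems.

The budget is $B=\rho T\ge1$, with $\rho\le1/4$. The campaign ends after round $\tau$, the first round with $\sum_{t\le\tau}c_t\ge B$, or after round $\tau=T$ if there is none. For an ROI target $\gamma\ge0$, define
$$\mathrm V_{\rm ROI}(t)=\mathbb E\sum_{j\le t\wedge\tau}(\gamma c_j-r_j),\qquad \mathrm{Regret}=\mathrm{OPT}-\mathbb E\sum_{t\le\tau}r_t.$$
Here OPT is the largest expected reward of a policy that knows the instance, obeys the stopping rule, and has $\mathrm V_{\rm ROI}(t)\le0$ for all $t$.

**Assumption 1.** *For a known schedule $1\ge\varepsilon_1\ge\dots\ge\varepsilon_T\ge0$, an oracle supplies before round $t$ a $[0,1]$-valued estimate $\bar r_t$ with $\|\bar r_t-r\|_\infty\le\varepsilon_t$.*

An oracle failure probability $p$ adds at most $(1+\gamma)pT$ to our upper bounds. We write
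$$\mathcal E=\sum_{t\le T}\varepsilon_t,\quad \bar\varepsilon_m=\frac1m\sum_{t\le m}\varepsilon_t,\quad \varepsilon_{T+1}=0,\quad L=\log_2(2T),\quad \phi(m)=\frac mT\sqrt{\frac m\rho}.$$
The symbols $C$, $\lesssim$ and $\gtrsim$ involve only absolute constants.

**Definition 1.** *A single-auction instance has one context, at most one bid with a random payment, and $r(b)\ge\gamma c(b)$ for every bid $b$.*

Such an instance describes a menu of fixed-price purchases alongside one auction bid. No policy can violate its ROI constraint.

**Remark 1 (Relation to L2FOB).** Our model differs from the general formulation of Guo et al. (2026) in two ways. We charge realized payments, as their first-price instantiation does, and we use OPT as the benchmark.

Some change of benchmark is needed for regret to vanish with the oracle error. Take one non-null bid with $r=c=v\sim\mathrm{Bernoulli}(\rho)$, an integer $B$, and $\gamma\le1$. Even with exact oracles, every bidder falls short of $T\nu^*=B$ by at least $\mathbb E(B-\mathrm{Bin}(T,\rho))^+=\Theta(\sqrt B)$. This is the classical fluid gap (Gallego & van Ryzin, 1994). Their Theorem 1 omits it because its proof uses $\sum_{t\le\tau}c_t\ge B$ on runs that end with budget left. Our lower bound concerns the loss that remains once this gap is removed.

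## 3 Bidding Algorithm for Single-Auction Instances

Call the bid with a random payment the *auction bid*. If there is none, use a copy of the null bid. Let $r_A$ be its mean reward, and let its payment $c_A$ have mean $\bar c$ and variance $\sigma^2\le\bar c$.

Let $F(q)$ be the best mean reward of a mixture of the other bids with mean payment at most $q$. It is concave and non-decreasing, with slope at most $1/q$. To *pace at rate $q$ for $w$ rounds*, take an optimal mixture of at most two bids, round down the number of plays of the dearer one, and play the cheaper one first. This pays at most $wq$ and earns at least $wF(q)-1$.

With $n$ rounds and budget $Q$ remaining, define
$$\Phi(n,Q)=nF(Q/n),\qquad \Psi(n,Q)=\max\{\Phi(n,Q),\ r_A+\mathbb E\Psi(n-1,Q-c_A)\},$$
with both equal to zero if $n=0$ or $Q\le0$. The difference $W=\Psi-\Phi\ge0$ is the option value of the auction bid.

**Algorithm 1** Wait Unless Sure (for $\bar c\le2\rho$)

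```
Require: 1 ≤ m ≤ T/8. Set (n,Q) = (T,B).
for each epoch {t0, ..., min(2·t0 − 1, m)}, with t0 = 1, 2, 4, ... ≤ m:
    Estimate: compute W̄ and F̄ from the estimate of round t0.
    Bid: while the epoch has rounds left and W̄(n,Q) > 2T·ε_{t0},
         place the auction bid and set (n,Q) ← (n − 1, Q − c_t).
    Wait: if w > 0 rounds of the epoch remain, pace at rate q = Q/n
         using F̄, and set (n,Q) ← (n − w, Q − wq).
Commit: follow an optimal policy for the estimate of round m + 1.
If Q drops below B/2 before the commit step, abstain from then on.
```

The algorithm enters the auction only when the true option value is certainly positive, so the main task is to bound the cost of waiting. The easier case $\bar c>2\rho$ is handled in Appendix C.7.

## 4 Main Results and Proof Sketch

**Theorem 1.** *Let $\gamma\le1/(4\rho)$ and $\Gamma=\min_{0\le m\le T}\{\phi(m)+T\varepsilon_{m+1}\}$. For every algorithm there are a single-auction instance and an oracle satisfying Assumption 1 such that*
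$$\mathrm{Regret}\ge\Omega(\Gamma)-O(1/\rho).$$
*If $\varepsilon_t\le t^{-1/2}$ for all $t$, four bids suffice, including the null bid. In that case the bound holds even if the rewards of all bids are revealed after each round.*

**Theorem 2.** *Under Assumption 1, there is an algorithm that on every single-auction instance has no ROI violation and*
$$\mathrm{Regret}\lesssim L^3\Big(\min_{1\le m\le T}\{\phi(m)+T\bar\varepsilon_m\}+1/\rho\Big).$$

**Theorem 3.** *Under Assumption 1, for each $1\le m\le T/2$ there is an algorithm that on every instance of Section 2 satisfies*
$$\max\{\mathrm{Regret},\ \max_t\mathrm V_{\rm ROI}(t)\}\lesssim\mathcal E+T\varepsilon_{m+1}+\sqrt{mL/\rho}+L/\rho.$$

We make no claim about running time. Appendix C contains all proofs.

### 4.1 Proof sketch of Theorem 1

Both the lower bound and its matching upper bound use the following fact.

**Lemma 1.** *Let $M$ be a random walk from $0$ with i.i.d. centered steps of variance $\sigma^2$ and absolute value at most $d$. If $N\le n$ is a stopping time and $n\sigma^2\ge d^2$, then*
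$$\mathbb EM_N^4\lesssim n\sigma^2\,\mathbb EM_N^2,\qquad \sigma\,\mathbb EN\le C_1\sqrt n\,\mathbb E|M_N|,$$
*where $C_1\ge1$ is an absolute constant.*

**The instance.** Measure payments in units of $\rho$, so the budget is $T$. Let $K=\lfloor1/\rho\rfloor-1\in[1/(2\rho),1/\rho]$. For an integer $k$ to be chosen, put
$$h=k/T,\quad S=\sqrt{Kk},\quad s=S/T,\quad \eta=24h,\quad \alpha=\frac1{16C_1},\quad a=\alpha\sqrt{K/T}.$$
For a sufficiently small absolute constant $h_0$, we assume
$$h\le h_0,\qquad K\le hS.\tag{1}$$
It follows that $K\le h^2k$, $S\ge1/h$, and $s\le a\le h$. Besides the null bid, there are three bids. Their rewards are Bernoulli and independent of the payments.

| Bid | Payment | Mean reward |
|---|---|---|
| steady | $1$ | $1/2$ |
| top-up | $1+s$ | $1/2+\lambda s$ |
| auction | $K+1$ with probability $1/(K+1)$, otherwise $0$ | $1/2+a$ |

Let $X_j$ be $j$ minus the total payment of the first $j$ auction bids. This surplus is a centered walk with steps $+1$ and $-K$ and step variance $K$. For a stopping time $N\le T$, define
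$$x(N)=\mathbb EX_N^+,\qquad u(N)=\mathbb E\min\{X_N^+,s(T-N)\},\qquad e(N)=x(N)-u(N).$$
Thus $u$ is the surplus that top-ups can still spend, and $e$ is the excess. Since $\mathbb E|X_N|=2x(N)$ and $X^+$ is a submartingale, Lemma 1 applied to $N$ and $N\wedge n$ gives
$$a\,\mathbb EN\le x(N)/8,\qquad \Pr(N\ge n)\lesssim x(N)/\sqrt{Kn}\quad(n\ge K).\tag{2}$$

**A critical price.** The gain over always bidding steady is governed by
$$J_\lambda(N)=a\,\mathbb EN-\tfrac12x(N)+\lambda u(N)=a\,\mathbb EN-(\tfrac12-\lambda)x(N)-\lambda e(N).$$
Let $\lambda_0$ be the minimum of $(x(N)/2-a\mathbb EN)/u(N)$ over the finitely many non-randomized stopping times with $u(N)>0$. Let $N^*$ attain it.

Write $J_0$ and $J_\pm$ for $J_\lambda$ at $\lambda_0$ and $\lambda_\pm=\lambda_0\pm\eta$. By this definition and (2), $J_0(N^*)=0$ and $J_0(N)\le0$ for every stopping time, including randomized ones. The *high* and *low* instances use $\lambda_+$ and $\lambda_-$.

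**Lemma 2.** *Under (1), the following hold.*

*(a) If $0\le\lambda\le1/2$, a bidder that places $N$ auction bids earns at most $T/2+J_\lambda(N)+K$ in expectation.*

*(b) $3/8\le\lambda_0\le1/2-\alpha/3$.*

*(c) $e(N)\le4(1-J_0(N))$.*

*(d) If $w\ge1$ is an integer and $y\ge2\sqrt{Kw}$, then $J_0(N)\le-\frac34aw\Pr(N\le T-w,\ X_N\le-y)$.*

Although $N^*$ is not explicit, restarting it produces a substantial gain just above the critical price.

**Lemma 3.** *In the high instance, $\mathrm{OPT}\ge T/2+\kappa_1\eta S-1$ for an absolute constant $\kappa_1>0$.*

That gain requires early auction bids, and the same bids cause a lasting loss in the low instance.

**Lemma 4.** *There are absolute constants $A\in\mathbb N$ and $p_0>0$ with the following property. Let $w=Ak$, and let $G$ be the event that at least $w$ of the first $2w$ bids are auction bids. Then $\mathrm{Regret}\ge\Omega(hS)-K-1$ in the high instance if $\Pr(G)<p_0$ there, and in the low instance if $\Pr(G)\ge p_0/2$ there.*

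The loss has order $hS\asymp\phi(k)$, while the two reward functions differ by only $2\eta s\asymp\phi(k)/T$. Hiding this difference for $2w$ rounds takes cumulative error of order $h\phi(k)$. The error is therefore amplified by a factor of order $1/h=T/k$.

### 4.2 Proof sketch of Theorem 2

Let $V(n,Q)$ be the optimal expected reward with $n$ rounds and budget $Q$.

**Lemma 5.** *For $Q>0$ and $z\ge0$,*
$$V(n,Q-1)\le\Psi(n,Q)\le V(n,Q)+1,\qquad 0\le V(n,Q)-V(n,Q-z)\le\frac{2n(z+1)}Q.$$

The key estimate says that a small option value cannot decay quickly.

**Lemma 6.** *Suppose $\bar c\le2\rho$, $B\ge CL$, $1\le w\le m\le T/8$, $7T/8\le n\le T$, and $B/2\le Q\le B$. With $q=Q/n$,*
$$W(n,Q)-W(n-w,Q-wq)\lesssim L^2\Big(\frac wmW(n,Q)+\phi(m)+\frac1\rho\Big).$$

Algorithm 1 waits at most once per epoch, and only when $W\le4T\varepsilon_{t_0}$. Summing over the epochs gives Theorem 2.

## 5 Instantiations: Settings, Results, and Comparisons

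### 5.1 Oracles with a given cumulative error

Let $0<\mathcal E\le\sqrt{T/\rho}$ and $m=\lceil(T^2\sqrt\rho\,\mathcal E)^{2/5}\rceil$. Apply Theorem 1 to the schedule equal to $\mathcal E/m$ for $m$ rounds and zero afterwards. Apply Theorem 2 using $\bar\varepsilon_m\le\mathcal E/m$. On single-auction instances, the minimax regret under the worst schedule is
$$\tilde\Theta\big(\mathcal E^{3/5}(T/\rho)^{1/5}\big),$$
provided that $\mathcal E^{3/5}(T/\rho)^{1/5}\ge C/\rho$ and $\gamma\le1/(4\rho)$. In particular, no bound $\tilde O(\mathcal E_r+(\nu^*/\rho)\mathcal E_c+1/\rho)$ holds against OPT.

### 5.2 Sample-mean oracles

For $\varepsilon_t=t^{-1/2}$, the balance occurs at $m\asymp\rho^{1/4}T$. If $\rho\ge CT^{-4/7}$ and $\gamma\le1/(4\rho)$, the minimax regret on single-auction instances is
$$\tilde\Theta(\rho^{-1/8}\sqrt T).$$
With a fixed number of at least four bids and full reward feedback, sample means attain this schedule up to logarithms. The same rate therefore holds with no external oracle. At $B=\sqrt T$ it equals $T^{9/16}$, although $\mathcal E_r=\tilde O(\sqrt T)$ and $\mathcal E_c=0$.

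**Remark 2.** The budget-dependent lower bound of Badanidiyuru et al. (2018) hides a difference in mean consumption. Theorem 1 shows that a polynomial dependence on the budget remains when the entire consumption distribution is known.

## 6 Conclusion

Under hard stopping, regret against the optimal dynamic policy can be polynomially larger than the cumulative oracle error, even with one budget and known payment distributions. We determined the worst-case rate for single-auction instances. With contexts, several random payments, or a binding ROI constraint, our upper and lower bounds do not match.

## A Related Works

For a fixed number of arms, Badanidiyuru et al. (2018) prove the rate $\tilde\Theta(\sqrt{\mathrm{OPT}}+\mathrm{OPT}/\sqrt B)$ when consumption is unknown. Guo et al. (2025) obtain $\tilde O((1+\nu^*/\rho)\sqrt T)$ with regression oracles. Logarithmic rates are known under gap or non-degeneracy conditions (Wu et al., 2015; Sankararaman & Slivkins, 2021). Ben Yahmed (2026) obtains such rates for soft constraints, but retains a $\sqrt T$ term under hard stopping. The prediction-dependent bidding bounds of Wang & Jiang (2026) also contain an additive $\sqrt T$. We know of no published lower bound showing that one hard budget polynomially amplifies reward-oracle error.

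Several ingredients are classical. The cost of acting irreversibly before information arrives goes back to Arrow & Fisher (1974). The connection between optimal stopping and the Stefan problem (van Moerbeke, 1976) guided the construction, although the proofs do not use it. The final indistinguishability step is standard (Auer et al., 2002). The first phase of Theorem 3 uses optimistic linear programming, as in Agrawal & Devanur (2014).

## B Comparison Table

Logarithms and additive $1/\rho$ terms are omitted. The lower bounds are tight on single-auction instances.

| Reward oracle | Cumulative error | Lower bound | General upper bound |
|---|---|---|---|
| Worst schedule | $\mathcal E\le\sqrt{T/\rho}$ | $\mathcal E^{3/5}(T/\rho)^{1/5}$ | $(\mathcal ET/\rho)^{1/3}$ |
| $\varepsilon_t=t^{-1/2}$ | $\sqrt T$ | $\rho^{-1/8}\sqrt T$ | $\rho^{-1/4}\sqrt T$ |

## C Detailed Proofs

We draw the sequence of auction payments in advance and reveal one entry per auction bid. All other randomness is placed in the initial σ-field. The total number of auction bids is then a stopping time.

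### C.1 Proof of Lemma 1

For a martingale with differences $\xi_j$, the inequality of Burkholder (1973) bounds the fourth moment by a constant times
$$\mathbb E\Big(\sum_j\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]\Big)^2+\sum_j\mathbb E\xi_j^4.$$
Since $\mathbb EM_N^2=\sigma^2\mathbb EN$, this gives
$$\mathbb EM_N^4\lesssim\sigma^4\mathbb EN^2+d^2\sigma^2\mathbb EN\le2n\sigma^2\mathbb EM_N^2.$$
The second claim follows from Hölder's inequality, $(\mathbb EM_N^2)^3\le(\mathbb E|M_N|)^2\,\mathbb EM_N^4$. ∎

### C.2 Proof of Lemma 2

**(a)** Let $i$ count the rounds that are null or come after stopping. Let $z\le s(T-N)$ be $s$ times the number of top-ups. The total payment is $T-i-X_N+z\le T+K+1$. Hence
$$i+K+1\ge(z-X_N)^+=X_N^-+(z-X_N^+)^+.$$
The mean rewards of the bids placed sum to
$$\frac{T-i}2+aN+\lambda z\le\frac T2+K+aN-\frac{X_N^-}2+\lambda\min\{z,X_N^+\}.$$
Take expectations and use $\mathbb EX_N^-=x(N)$.

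**(b)** The lower bound follows from (2) and $u\le x$.

For the upper bound, let $z=\lfloor S/2\rfloor$ and $n=\lfloor T/2\rfloor$. Stop when $X$ hits $z$ or at time $n$, whichever comes first. Then $0<u(N)=x(N)\le z$. The variable $z-X_N$ has mean $z$ and vanishes unless $N=n$. Cauchy–Schwarz and Markov's inequality give
$$z^2\le(z^2+K\mathbb EN)\,\mathbb EN/n.$$
Thus $\mathbb EN\ge\min\{n/2,z\sqrt{n/(2K)}\}=z\sqrt{n/(2K)}$. Consequently $a\mathbb EN\ge\alpha z/3\ge\alpha x(N)/3$.

**(c)** Let $N'$ be the minimum of $N$ and the first $j$ with $X_j\ge s(T-j)$. Then $e(N')\le2$ and $x(N')\le x(N)$. Applying (2) to the walk after $N'$ gives
$$a\mathbb E(N-N')\le\tfrac18\mathbb E(X_N-X_{N'})^+\le e(N)/8.$$
Therefore $J_0(N)\le J_0(N')+e(N)/8-\lambda_0(e(N)-2)\le1-e(N)/4$.

**(d)** On the stated event, extend $N$ until the walk hits zero or takes $w$ more steps. Upward steps equal one, so $x$ and $u$ do not change. By Kolmogorov's inequality, all $w$ steps are taken with conditional probability at least $3/4$. The extended rule still has $J_0\le0$, which proves the claim. ∎

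We take $h_0$ small enough that $\eta\le\alpha/6$. Then $0\le\lambda_-\le\lambda_+\le1/2-\alpha/6$.

### C.3 Proof of Lemma 3

Put $x^*=x(N^*)$. From $J_0(N^*)=0$ and (2) we get $u(N^*)\ge x^*/2$, so $J_+(N^*)\ge\eta x^*/2$. Write $J_+(N)=\mathbb Ef(N,X_N)$, where
$$f(j,z)=aj-\beta z^+-\lambda_+(z-s(T-j))^+,\qquad \beta=\tfrac12-\lambda_+.$$

**Restarting the critical rule.** Build a stopping time $\tilde N$ from blocks. At a block boundary $(j,z)=(j,X_j)$, proceed as follows.

1. If $j\ge k$ or $z\ge S/2$, stop.
2. Otherwise, if $z\ge K$, take one step.
3. Otherwise, run a fresh copy of $N^*$ on the subsequent increments, truncated at total time $T$.

Every block has positive length. A single step stays in $[0,s(T-j-1)]$. It therefore raises the expectation of $f$ by $a$ and leaves that of $X^+$ unchanged.

Consider a copy of $N^*$ with increment walk $X'$ and length $N''=N^*\wedge(T-j)$. Since $z+sj\le2hS$, it increases $f$ by at least
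$$aN''-\beta(X'_{N''})^+-\lambda_+\big(X'_{N''}+2hS-s(T-N'')\big)^+.$$
Both positive parts are submartingales in the time index. Replacing $N''$ by $N^*$ in them can only lower the expectation of this expression. The expected increase is thus at least
$$J_+(N^*)-ak\Pr(N^*\ge T/2)-hS\big[\Pr(N^*\ge T/2)+\Pr(X_{N^*}\ge S/4)\big].$$
By (2) and Markov's inequality,
$$\Pr(N^*\ge T/2)\le\frac{x^*}{4aT}\le\frac{x^*}{4S},\qquad \Pr(X_{N^*}\ge S/4)\le\frac{4x^*}S.$$
So the expected increase is at least $\eta x^*/2-4.5hx^*\ge\eta x^*/4$. The same copy raises the expectation of $X^+$ by at most $x^*$.

Summing over blocks gives $J_+(\tilde N)\ge\eta x(\tilde N)/4$. Moreover, (2) gives
$$1\le\Pr(\tilde N\ge k)+\Pr(X_{\tilde N}\ge S/2)\lesssim x(\tilde N)/S.$$

**Respecting the budget.** Let $\zeta$ be the first $j$ with $j-X_j\ge T$, and put $N'=\tilde N\wedge\zeta$. On $\{\zeta<\tilde N\}$ we have $T-\zeta\le X_\zeta^-$. Also $\mathbb EX_{N'}^-=x(N')\le x(\tilde N)$. Truncation therefore reduces $\mathbb EN$ by at most $x(\tilde N)$ and $u$ by at most $s\,x(\tilde N)$. Hence
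$$J_+(N')\ge(\eta/4-a-s)\,x(\tilde N)\gtrsim\eta S.$$

Now place $N'$ auction bids, then $\lfloor\min\{X_{N'}^+/s,T-N'\}\rfloor$ top-ups, then steady bids. The campaign lasts at least $T-X_{N'}^-$ rounds. Its expected reward is at least $T/2+J_+(N')-1$. ∎

### C.4 Proofs of Lemma 4 and Theorem 1

Let $N$ be the bidder's number of auction bids. Let $p=\Pr(G)$ in the instance under discussion.

**Low instance.** By (2), $x(N)\gtrsim p\sqrt{Kw}\ge pS$. Lemma 2(c) and $J_0\le0$ give
$$J_-(N)=J_0(N)-\eta x(N)+\eta e(N)\le1-\eta x(N).$$
Steady bidding earns $T/2$. By Lemma 2(a), the regret is at least $\Omega(p\eta S)-K-1$.

**High instance.** By Lemmas 2(a) and 3, it suffices to show that $J_+(N)\ge\kappa_1\eta S/2$ implies $p\ge p_0$. Assume that inequality. Since $J_+=J_0+\eta u$, $J_0\le0$ and $u\le S$, we obtain
$$x(N)\ge\kappa_1S/2,\qquad J_0(N)\ge-\eta S,\qquad e(N)\le4+4\eta S\le5\eta S.$$
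Also, $J_+(N)\ge0$ gives $a\mathbb EN\ge\alpha x(N)/6$. Equivalently, $\mathbb EX_N^2\ge\sqrt{KT}\,x(N)/6$.

Let $y=\sqrt{KT}/24$. Then $\mathbb E[X_N^2;|X_N|<y]\le2y\,x(N)\le\mathbb EX_N^2/2$. By Cauchy–Schwarz and Lemma 1,
$$y\Pr(|X_N|\ge y)\ge y\frac{(\mathbb EX_N^2)^2}{4\,\mathbb EX_N^4}\ge\kappa_2S,\tag{3}$$
where $\kappa_2>0$ does not depend on $A$.

For $h_0$ small in terms of $A$, we have $y\ge2\sqrt{Kw}\ge2S$. Split the event in (3) into three parts.

- *Large surplus.* We have $y\Pr(X_N\ge y)\le2e(N)\le10\eta S$.
- *Large deficit with $N\le T-w$.* By Lemma 2(d), this contributes at most $4y\eta S/(3aw)=4S/(3\alpha A)$.
- *Large deficit with $N>T-w$.* This implies $G$. The event $G$ is determined by time $w$ of the walk and implies $N\ge w$. By optional stopping, the contribution is at most
$$\mathbb E[X_N^-;G]=\mathbb E[X_N^+;G]-\mathbb E[X_w;G]\le pS+e(N)+\sqrt{pKw}.$$

Adding the parts gives
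$$\kappa_2\le15\eta+\frac4{3\alpha A}+p+\sqrt{pA}.$$
Choose $A$ large and then $h_0$ small, so that the first two terms total at most $\kappa_2/2$. This bounds $p$ below by an absolute constant $p_0$ and proves Lemma 4. ∎

**Choice of $k$.** Fix a sufficiently small absolute constant $\delta$. We may assume $\Gamma\ge5/(\delta\rho)$, since otherwise the claimed bound is non-positive for suitable constants.

Let $k$ be the largest integer with $\phi(k)\le\delta\Gamma$. Then $k\ge1$ and $\delta\Gamma/5\le hS\le\delta\Gamma$. Since $\Gamma\le\phi(T)$, we also have $h\le\delta^{2/3}$. Thus (1) holds.

For small $\delta$ we have $\phi(2w)\le\Gamma/2$. The definition of $\Gamma$ then gives $T\varepsilon_{2w}\ge\Gamma/2$, so
$$2\eta s=48hS/T\le96\delta\,\varepsilon_{2w}.$$
The oracle may therefore report the low rewards through round $2w$ and the true rewards afterwards. In the original units, every non-null bid has mean reward at least $1/2$ and mean payment at most $2\rho$. Both instances thus satisfy Definition 1.

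**Indistinguishability.** Suppose $\varepsilon_t\le t^{-1/2}$. All non-null reward means lie in $[1/2,3/4]$. Even with full feedback, the first $2w$ rounds have Kullback–Leibler divergence $O(w\eta^2s^2)=O(\delta^2)$ between the instances. By Pinsker's inequality, the two values of $\Pr(G)$ differ by at most $p_0/2$.

For a general schedule, use $\lceil4w/p_0\rceil$ copies of the top-up bid, all with parameter $\lambda_-$ in the low instance. In that instance, some copy is played in the first $2w$ rounds with probability at most $p_0/2$. Form the high instance by raising only that copy to $\lambda_+$. Through round $2w$ the two runs agree until it is played, so the values of $\Pr(G)$ again differ by at most $p_0/2$. The inferior copies do not affect Lemmas 2–4.

In either case, Lemma 4 applies to one of the two instances and gives regret $\Omega(\Gamma)-O(1/\rho)$. ∎

### C.5 Proof of Lemma 5

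We return to the original payment units. Let $P_j$ be the sum of the first $j$ auction payments.

A policy with budget $Q-1$ pays less than $Q$. If it places $N$ auction bids, its other bids earn at most $\Phi(n-N,Q-P_N)$. Since $\Psi$ is the value of the corresponding stopping problem, $V(n,Q-1)\le\Psi(n,Q)$. Following the optimal stopping rule and then pacing proves $\Psi\le V+1$.

Monotonicity of $V$ is immediate. The last inequality is trivial if $Q<z+1$. Otherwise, take $\lfloor Q/(z+1)\rfloor$ disjoint half-open intervals of length $z+1$ in $[0,Q)$. Assign each round of an optimal policy to the interval, if any, containing its cumulative spend at the start of that round. Some interval receives expected reward at most $2n(z+1)/Q$.

Simulate the rounds in that interval internally and execute the others. Earlier rounds start with spend below $Q-z$. Before any later round, at least $z$ has been saved. Budget $Q-z$ therefore suffices. ∎

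**Two consequences.** First, for budgets at least $B/8$,
$$|\Psi-V|\lesssim1/\rho,\qquad |\Psi(n,Q)-\Psi(n,Q')|\lesssim(|Q-Q'|+1)/\rho.\tag{4}$$

Second, define $\nu(q)$ like $F(q)$ but allowing all bids. Total payment is less than $Q+1$, so $V(n,Q)\le n\nu((Q+1)/n)$.

We will also use the form of a basic optimal solution for $\nu(q)$. It uses fixed-price bids only, or the auction bid alone, or the auction bid and one fixed-price bid $i$ with mean payment exactly $q$. In the last case, complementary slackness gives a price $p\in[0,1/q]$ such that both bids satisfy
$$r(b)=\nu(q)+p\,(c(b)-q).\tag{5}$$

### C.6 Proof of Lemma 6

Write $W=W(n,Q)$, $\mu=q-\bar c$, $Y_j=jq-P_j$ and $M_j=Y_j-j\mu$. Bernstein's maximal inequality gives
$$\Pr\big(\max_{j\le i}|M_j|>R_i\big)\le1/T,\qquad R_i=4(\sigma\sqrt{iL}+L).\tag{6}$$
Let $C_0$ be a large absolute constant, fixed in Case 2.

**Case 1: $\sigma^2T\le C_0L^2$ or $|\mu|T>2R_T$.** We claim that
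$$|\Psi(n',n'q)-n'\nu(q)|\lesssim L^2/\rho\qquad(T/2\le n'\le T).$$
The claim makes $W(n',n'q)$ proportional to $n'$ up to this error, which proves the lemma in this case.

The upper estimate follows from C.5. The lower estimate is immediate if the optimal mixture uses only fixed-price bids. If $\sigma^2T\le C_0L^2$, play the optimal mixture with rounded counts and extra budget $R_T+2\lesssim L^2$, and apply (4) and (6).

Now suppose $|\mu|T>2R_T$. Then $Y_{n'}$ has the sign of $\mu$ with probability at least $1-1/T$. If the auction bid alone is optimal, then $\mu>0$, and that bid can be played throughout with this probability.

Otherwise, consider $n'q-P_j-(n'-j)c(i)$. It starts with sign opposite to $\mu$, ends at $Y_{n'}$, and moves by at most one per step. Place auction bids until it enters $[-1,1]$, then switch to $i$. With probability at least $1-1/T$, the total payment is within one of $n'q$. By (5), this earns $n'\nu(q)-O(1/\rho)$ with budget $n'q+2$. Now apply (4).

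**Case 2: $\sigma^2T>C_0L^2$ and $|\mu|T\le2R_T$.** Here $|\mu|\le16\sigma\sqrt{L/T}$. Put $H=4\lfloor\kappa T/L\rfloor$ and $R=R_H+|\mu|H$. Choose the constant $\kappa$ small and then $C_0$ large. Since $\sigma^2T\le2B$, we can ensure
$$H\le T/4,\quad |\mu|\sqrt H\le\frac\sigma{4C_1},\quad \sigma^2H\ge L,\quad R\lesssim\sigma\sqrt{HL},\quad R+3\le Q/4.$$

For $j\le H+w$ and $|y|\le R+3$, let $(j,y)$ denote the state $(n-j,(n-j)q+y)$. Its budget is at least $B/8$. Define
$$\psi(j,y)=\Psi(n-j,(n-j)q+y)-(n-j)F(q),$$
$$D(j,y)=\psi(j,y)-\psi(j+w,y)\qquad(j\le H).$$
Our goal is to bound $D(0,0)$.

*Step 1: $D$ is small on average over time.* Pacing and (4) show that $\psi(j,y)\ge\psi(j',y)-C/\rho$ whenever $j\le j'$. For an integer $z$, the non-increasing function $\tilde\psi_z(j)=\max_{j\le j'\le H+w}\psi(j',z)$ is therefore within $C/\rho$ of $\psi(j,z)$.

Put $\Delta_z(j)=\tilde\psi_z(j)-\tilde\psi_z(j+w)\ge0$. Using (4), $\psi(0,0)=W$, $\psi(j,0)\ge0$, and telescoping, we get
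$$D(j,y)\le\Delta_z(j)+\frac C\rho\quad(|y-z|\le2),\qquad \sum_{j\le H}\Delta_z(j)\le w\Big(W+\frac{C(|z|+1)}\rho\Big).\tag{7}$$
Call $j$ *bad* if $\Delta_0(j)>(w/m)(W+C/\rho)$. There are at most $m$ bad times.

*Step 2: $D$ is small where stopping is optimal.* Suppose $\Psi=\Phi$ at $(j,y)$. Then $D(j,y)\le g(n-j)-g(n-j-w)$, where $g(t)=t[F(q+y/t)-F(q)]$. For $t\ge n/2$ we have $q+y/t\ge q/2$, so $|g'(t)|\le8|y|/Q$ almost everywhere. Hence
$$D(j,y)\lesssim w|y|/B.\tag{8}$$

*Step 3: a stopped submartingale.* Let $\theta$ be uniform on $\{H/2+1,\dots,H\}$ and independent of the walk. Let $N$ be the first $j$ at which one of the following holds:

1. $\Psi=\Phi$ at $(j,Y_j)$;
2. $j$ is not bad and $|Y_j|\le2$;
3. $|Y_j|>R$;
4. $j=\theta$.

Before $N$, an auction bid is optimal at $(j,Y_j)$ and available at $(j+w,Y_j)$. The recursion for $\Psi$ makes $D(j,Y_j)$ a submartingale up to $N$. Thus $D(0,0)\le\mathbb ED(N,Y_N)$.

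Let $\chi(y)=y^2/2$ for $|y|\le1$ and $\chi(y)=|y|-1/2$ otherwise. The conditional drift of $\chi(Y_j)$ is at most $|\mu|+\sigma^2\mathbf 1\{|Y_j|\le2\}$. Before $N$, the indicator can be nonzero only at bad times.

The centered steps have third absolute moment at most $\sigma^2$. The Berry–Esseen theorem therefore gives
$$\sup_y\Pr(|Y_j-y|\le2)\lesssim\frac1{\sigma\sqrt j}\qquad(j\ge1).\tag{9}$$
Summing over the bad times yields
$$\mathbb E|Y_N|\le\tfrac12+|\mu|\mathbb EN+C\sigma\sqrt m.$$
Lemma 1 and the choice of $H$ give $|\mu|\mathbb EN\le\mathbb E|M_N|/4$. Combine these with $|M_N|\le|Y_N|+|\mu|N$, and set $\ell=1+\sqrt{\rho m}$. Using Lemma 1 again and Markov's inequality,
$$\mathbb E|Y_N|+\mathbb E|M_N|\lesssim\ell,\qquad \Pr(N>H/4)\lesssim\frac\ell{\sigma\sqrt H}.\tag{10}$$

*Step 4: the four contributions.* Assign each outcome to the first listed reason that applies at $N$. By (8) and (10), reason 1 contributes $O(w\ell/B)$ to $\mathbb ED(N,Y_N)$. By (7), reason 2 contributes at most $wW/m+O(1/\rho)$. By (6) and $D\le T$, reason 3 contributes at most one.

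For reason 4, the event $\{N>H/4\}$ is independent of $\theta$ and of the steps after time $H/4$. Apply (9) to those steps, round $Y_\theta$ to an integer, and use (7). Up to a constant, the contribution is at most
$$\frac1\rho+\frac{\Pr(N>H/4)}{H\sigma\sqrt H}\sum_{|z|\le R+1}\sum_{j\le H}\Delta_z(j)\ \lesssim\ \frac1\rho+\frac{w\sqrt L}H\Pr(N>H/4)\Big(W+\frac R\rho\Big).$$
By (10) and $H\gtrsim T/L$, this is $O\big(1/\rho+L^2(wW/T+w\ell/B)\big)$. Finally, $w\ell/B\le1/\rho+\phi(m)$. ∎

### C.7 Proof of Theorem 2

We may assume $B\ge CL$, since otherwise the bound is at least a constant multiple of $T$. Restricting to $m\le T/8$ changes the minimum by only a constant factor.

**Case $\bar c\le2\rho$.** Run Algorithm 1 and track the accumulated mean reward plus $\Psi(n,Q)$. By Lemma 5, this starts at $\mathrm{OPT}-O(1/\rho)$ or higher. The true remaining budget is always at least $Q$.

Waiting deducts at most $B/7$ in total. By (6), auction bids deduct at most $B/4+R_m$, except with probability $1/T$. Hence $Q$ falls below $B/2$ with probability at most $1/T$, which costs at most one in expectation.

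Since $|\bar W-W|\le2T\varepsilon_{t_0}$, auction bids are placed only when $W>0$. They preserve the tracked quantity in expectation. A wait starts with $W\le4T\varepsilon_{t_0}$ and loses at most
$$W(n,Q)-W(n-w,Q-wq)+2w\varepsilon_{t_0}+1.$$
We have $w\varepsilon_{t_0}\le t_0\varepsilon_{t_0}\le m\bar\varepsilon_m$. Lemma 6 therefore bounds this loss by $O(L^2(T\bar\varepsilon_m+\phi(m)+1/\rho))$. There are at most $L$ epochs, and committing loses at most $2T\varepsilon_{m+1}+1\le2T\bar\varepsilon_m+1$.

**Case $\bar c>2\rho$.** Use dyadic epochs over the whole horizon and set $q=\rho-2L/T$. In an epoch of length $w$, take a basic optimal mixture at rate $q$ for the estimate available at its start. If it uses only fixed-price bids, pace.

Otherwise it mixes the auction bid with a cheaper bid $i$. Place auction bids until $P_j+(w-j)c(i)\ge wq$ or the epoch ends, then play $i$. Here $P_j$ counts payments within the epoch. The epoch's total payment is at most $wq+1$. Using $(z-d)^+\le z^2/(4d)$, its expected shortfall below $wq$ is at most
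$$\mathbb E(wq-P_w)^+\le\frac{\sigma^2}{4(\bar c-q)}\le\frac12.$$
By (5) for the estimated rewards, the epoch earns at least $w\nu(q)-2w\varepsilon_{t_0}-O(1/\rho)$.

The budget is never exhausted, and $\mathrm{OPT}\le T\nu(q)+O(L/\rho)$. The regret is thus $O(L\mathcal E+L/\rho)$. Since $\mathcal E\le T\bar\varepsilon_m$, the theorem follows. ∎

### C.8 Proof of Theorem 3

Put $\hat r_t=\bar r_t+\varepsilon_t$ and $\xi=\sqrt{\rho mL}+L$. Let $q=m/T+C_2\xi/B$ for a large constant $C_2$. If $q>1$, abstaining meets the bound. Otherwise use the following two phases, which we first analyze without the real stopping rule.

**First $m$ rounds.** Play a randomized context-to-bid rule maximizing the mean of $\hat r_t$, subject to mean payment at most $\rho$ and the ROI constraint for $\hat r_t$. The time average of an optimal policy, mixed with the null bid in the ratio $B:1$, is feasible. Round $t$ therefore earns at least $\mathrm{OPT}/T-1/B-2\varepsilon_t$ and adds at most $2\varepsilon_t$ to the violation.

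**Remaining rounds.** Let $\Pi$ be optimal for the full problem, with horizon $T$, budget $B$, mean rewards $\hat r_{m+1}$, and the anytime ROI constraint for those rewards. An informed policy need not observe reward noise, so a true optimal policy is feasible here. Hence $\Pi$ has true value at least $\mathrm{OPT}-2T\varepsilon_{m+1}$, and all its prefix violations are at most $2T\varepsilon_{m+1}$.

Run $\Pi$, deciding independently for each of its rounds whether to simulate it internally, with probability $q$, or to execute it. The trajectory of $\Pi$ is independent of these decisions and pays at most $B+1$. By the Chernoff and Freedman inequalities, the following all hold with probability at least $1-3/T$ when $C_2$ is large:

- at most $T-m$ rounds of $\Pi$ are executed;
- the first phase pays at most $\rho m+4\xi$;
- the executed rounds pay less than $B-\rho m-4\xi$.

For the last item, condition on the trajectory and pad its payments to total $B+1$ before applying the lower-tail bound to the simulated part. On this event the real stopping rule does not interfere. The expected reward is therefore at least
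$$m(\mathrm{OPT}/T-1/B)-2\mathcal E+(1-q)(\mathrm{OPT}-2T\varepsilon_{m+1})-3,$$
which gives the regret bound.

For any real time $t$, the probability that round $j$ of $\Pi$ is executed by time $t$ is non-increasing in $j$. Summation by parts bounds the second phase's violation by $2T\varepsilon_{m+1}$. Real stopping adds at most $3$. Thus $\mathrm V_{\rm ROI}(t)\le2\mathcal E+2T\varepsilon_{m+1}+3$. ∎
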